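# Computational Limits of Non-Stationary Online Learning for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order online learner pays about $d\log T$ to learn a fixed linear predictor. When the predictor changes, one would like to keep what has been learned and pay only for the change. We study when this is possible in polynomial time, assuming the hardness of learning parity with noise. First, let one known coordinate of the predictor drift, and measure drift by the sum of the $P$th powers of its steps. We prove a sharp threshold at $P=1$. For $P\ge1$ the optimal dependence on the drift is attained efficiently. For every $P<1$, all efficient algorithms suffer linear regret in a regime where the minimax regret is sublinear. The proof rests on a new low-degree approximation of parity in $L^P$. Second, we consider competing with the best schedule of $k$ covariance resets for recursive least squares. With unlimited time the regret is $O(k\log T)$. In polynomial time it is $\min\{kd,T\}$, up to an arbitrarily small power of $T$.

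## I. Introduction

Online regression is played in rounds. The learner sees an input in $\mathbb R^d$, predicts a number, and is charged the squared difference from the true label. Against a fixed linear predictor, second-order algorithms have regret of order $d\log T$ after $T$ rounds [2], [3].

These algorithms gradually stop moving, which is a drawback when the target drifts. Vaits, Moroshko and Crammer [1] analyzed two remedies. ARCOR, like the older CR-RLS, occasionally resets the covariance matrix while keeping the weights. LASER inflates the covariance slightly in every round. Their bounds depend on the drift $V^{(P)}=\sum_t\|u_{t+1}-u_t\|^P$ of the comparison sequence, with $P=1$ for ARCOR and $P=2$ for LASER.

Changes are often rare, abrupt and local. In echo cancellation, one reflection may change while the rest of the room stays as it was. Rare abrupt changes are naturally described by $P<1$. For local changes, one hopes to pay for the $d$ parameters only once. We ask whether an efficient learner can achieve this, and study two forms of the question.

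In the first form only one known coordinate drifts. With unlimited time, the average regret vanishes once $d/T$ and $V^{(P)}/T$ are small compared with $1/\log T$. We show that for $P\ge1$ this is also achieved in polynomial time. For every $P<1$, however, **no efficient algorithm has average regret below $1/5$**, even when $d\le T^\epsilon$ and $V^{(P)}/T=\exp(-\ln^{1-\epsilon}T)$. The exponent used for ARCOR is therefore the exact boundary of tractability.

The second form asks when to reset. CR-RLS uses a clock and ARCOR uses the spectrum, but ideally one would match the best $k$ reset times in hindsight. If a reset also erases the weights, a known dynamic program has regret $O(k\log T)$. We show that **keeping the weights raises the efficient price of each reset to essentially $d$**, although its statistical price remains at most $O(\log T)$.

Sec. II recalls the stationary setting, and Sec. III defines the two benchmarks and the hardness assumptions. Sec. IV describes the algorithms, and Sec. V reviews earlier work. The bounds are proved in Sec. VI, with technical steps in the appendix. The main contributions are the two lower bounds, which hold for all efficient predictors, whether linear or not. The upper bounds show that the threshold and the price are sharp.

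We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{clip}$ for projection onto $[-1,1]$. We set $0^0=0$, so $V^{(0)}$ counts changes.

## II. Stationary Online Learning

In round $t$ the learner receives $x_t$ with $\|x_t\|\le1$, predicts $\hat y_t$, and receives $y_t\in[-1,1]$. Its loss is $L_T(\mathrm{alg})=\sum_t(\hat y_t-y_t)^2$. Clipping never increases the loss, so we assume that every learner clips.

Recursive least squares (RLS) predicts $\langle w_{t-1},x_t\rangle$. Started from weights $w_0$ and covariance $\Sigma_0=I$, it maintains

$$\Sigma_t=\Big(I+\sum_{i\le t}x_ix_i^\top\Big)^{-1},\qquad w_t=\Sigma_t\Big(w_0+\sum_{i\le t}y_ix_i\Big).\tag{1}$$

We use two standard facts. Given predictors indexed by $i$ and a prior $\pi$, the exponentially weighted average of their clipped predictions, with rate $1/8$, satisfies [2, Ch. 3]

$$L_T(\text{average})\le L_T(i)+8\ln(1/\pi_i)\quad\text{for all }i.\tag{2}$$

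Also, if $K=\sum_i\lambda_if_if_i^\top$ with $\lambda_i>0$, then

$$Q_K(g):=g^\top(I+K)^{-1}g=\min_c\Big[\big\|g-\textstyle\sum_ic_if_i\big\|^2+\sum_ic_i^2/\lambda_i\Big].\tag{3}$$

## III. Non-Stationary Online Learning

**Partial drift.** For $B\ge1$, let $\mathcal U(P,V,B)$ be the set of sequences $u_1,\dots,u_T$ in which only the first coordinate changes, $\|u_t\|\le B$, and $V^{(P)}\le V$. The benchmark is the infimum over this set of

$$L_T(\{u_t\})=\sum_t(\langle u_t,x_t\rangle-y_t)^2 .$$

We write $\nu=V/T$ and $\Lambda=\ln(eBT)$.

**Reset schedules.** For $S\subseteq\{1,\dots,T\}$, let $\mathrm{CR}(S)$ run RLS from $w_0=0$ and set $\Sigma_t=I$ after each round $t\in S$, leaving $w_t$ unchanged. This is CR-RLS without a forgetting factor and with arbitrary reset times. The benchmark is $\min_{|S|\le k}L_T(\mathrm{CR}(S))$, where $k\ge1$.

Regret is the learner's expected loss minus the benchmark, on a data sequence fixed in advance. The learner knows all parameters and may be randomized. It is *efficient* if its running time is polynomial in $T$, $d$ and the bit length of the data. Our lower bounds hold even if it is given all inputs in advance.

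In *learning parity with noise* (LPN), a secret $s$ is uniform in $\{0,1\}^m$. A sample $(a,y)$ has $a$ uniform in $\{0,1\}^m$ and $y=(-1)^{a\cdot s}$, with the sign flipped independently with probability $1/4$. In a *null* sample, $y$ is an independent uniform sign. An algorithm *breaks LPN at cost $\Gamma(m)$* if, for all large $m$, it runs in time $\Gamma$ and distinguishes the two kinds of sample stream with advantage at least $1/\Gamma$.

**Assumption 1.** LPN cannot be broken at polynomial cost.

**Assumption 2.** For every $c>0$, LPN cannot be broken at cost $2^{m^{1-c}}$.

The best known attack costs $2^{O(m/\log m)}$ [4].

Our reductions run the learner on data built from the samples and accept with probability $L_T(\mathrm{alg})/(4T)$. A gap $\Delta$ between the expected losses in the two cases then gives advantage $\Delta/(4T)$.

## IV. Algorithms for Non-Stationary Regression

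Both algorithms use the same base predictor. It is specified by a positive semidefinite $T\times T$ matrix $K$, vectors $o,h_1,h_2,\ldots\in\mathbb R^T$, and a number $E>0$ with $Q_K(h_j)\le E$ for all $j$. In round $t$ it needs only the leading $t\times t$ block of $K$ and the first $t$ entries of the vectors.

Factor $(I+K)^{-1}=W^\top\mathrm{diag}(\omega)^{-1}W$, with $W$ unit lower triangular. The number $\omega_t\ge1$ and row $t$ of $W$ depend only on the leading block. Hence

$$\mu_t=y_t-\big(W(y-o)\big)_t,\qquad z_{j,t}=(Wh_j)_t$$

are known before $y_t$ is revealed. Here $\mu_t$ is the Kalman prediction, and $z_{j,t}$ is the innovation that the signal $h_j$ would cause. The predictor outputs

$$\hat y_t=\mathrm{clip}\Big(\mu_t+\sum_jb_{j,t}z_{j,t}\Big),\qquad b_{j,t}=T^{-2}\pi_{j,t}\sinh R_{j,t-1},$$

where

$$\pi_{j,t}=\prod_{i\le t}\Big(1+\frac{z_{j,i}^2}{E\omega_i}\Big)^{-1},\qquad R_{j,t}=\sum_{i\le t}\frac{(y_i-\hat y_i)z_{j,i}}{2\sqrt E\,\omega_i}.$$

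**Lemma 1.** For all real numbers $\theta_j$, the loss of the base predictor is at most

$$Q_K\Big(y-o-\sum_j\theta_jh_j\Big)+4\ln\det(I+K)+4\sqrt E\sum_j\Big(T^{-2}+|\theta_j|\ln\big(1+2T^2|\theta_j|\big)\Big).$$

The proof is in Appendix A.

### A. Partial drift

Let $X$ have rows $x_t^\top$, and let $h_j(t)=x_{t,1}\mathbf 1[t\ge j]$ for $1\le j\le T$. For an integer $1\le n\le T$ and a set $S$ of rounds, algorithm $\mathcal A(n,S)$ is the base predictor with $o=0$, $E=2n$ and

$$K=B^2XX^\top+n^{-2}\sum_{j}h_jh_j^\top+B^2\sum_{j\in S}h_jh_j^\top.\tag{4}$$

The middle term is the covariance inflation of LASER, applied to one coordinate. The last term allows large jumps at the times in $S$.

For $P\ge1$ we run $\mathcal A(n,\emptyset)$. For $P<1$ we average $\mathcal A(n,S)$ over all $2^T$ sets with the prior $\pi_S\propto T^{-|S|}$. This prior satisfies $\ln(1/\pi_S)\le1+|S|\ln T$.

### B. Reset schedules

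Suppose the last reset followed round $r$. By (1), the later predictions of $\mathrm{CR}(S)$ have the form $o_t+\langle w_r,\tilde x_t\rangle$ with $\|\tilde x_t\|\le1$. The quantities $o_t$ and $\tilde x_t$ depend only on $r$ and the observed data.

Let $\mathcal B_r$ be the base predictor started after round $r$, with this $o$, with $K=T^2\tilde X\tilde X^\top$, and with no vectors $h_j$. To each $S$ associate the predictor that follows $\mathcal B_r$, where $r$ is the latest past element of $S\cup\{0\}$. We average these predictors with the prior above.

The prior is a product measure, and each prediction depends only on $r$. It therefore suffices to keep one total weight for each $r$, as in [5], [6], and the algorithm is efficient. If resets also erased the weights, the same program with a fresh RLS in place of $\mathcal B_r$ would have regret $O(k\ln T)$.

### C. Discussion

Table I compares the guarantees. Two of them use an average over exponentially many filters. Our lower bounds show that no way of pruning or merging these filters preserves the guarantee, and that no other efficient method does either.

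**Table I. Regret, with logarithmic factors omitted.**

| Benchmark | Unlimited time | Polynomial time |
|---|---|---|
| Partial drift, $P\ge1$ | $d+T\nu^{2/(3P)}$ | the same |
| Partial drift, $0\le P<1$ | $d+T\nu^{2/(2+P)}$ | at least $T/5$, already for $d\le T^\epsilon$ and $\nu=e^{-\ln^{1-\epsilon}T}$ |
| $k$ resets, weights erased | $k$ | the same |
| $k$ resets, weights kept | $k$ | $\min\{kd,T\}$, up to a factor $T^\epsilon$ |

## V. Related Work

Worst-case bounds for shifting linear predictors go back to Herbster and Warmuth [7]. Baby and Wang [8] obtained the rate $T^{1/3}V^{2/3}$ for $P=1$, and Li et al. [9] found its optimal dependence on $d$. These results allow all coordinates to drift. A single change can then cost $d$ for statistical reasons, and efficient algorithms match the minimax rate.

Partial change has a long history in other fields. Bai and Perron [10] fit a regression with breaks by dynamic programming when all coefficients change, and use an iterative procedure when only some do. In filtering, the exponential bank of Kalman filters is approximated by merging hypotheses [11]. Lerner and Parr [12] proved that inference in conditional linear Gaussian networks is NP-hard. Hardness of fitting or inference does not, however, exclude accurate prediction by other means.

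Computational lower bounds for tracking are recent. Assos, Brahmbhatt and Hazan [13] use hypergraph planted clique for comparators that switch among a small set of points. Ma et al. [14] give low-degree lower bounds for drifting halfspaces. Both concern benchmarks different from ours.

The closest technique is that of Daniely [15], who replaces parity by a low-degree polynomial that is correct on most inputs and then linearizes. Our first reduction follows his plan, and for $P=0$ it could use the probabilistic polynomials of Alman and Williams [16]. Those constructions bound the probability of an error but not its size. For $P$ near $1$, errors of size $M$ must have probability not much above $1/M$, which is the least that orthogonality allows. Achieving this is our main technical step. One ingredient, truncating the expansion of a product, is similar in spirit to an argument of Sherstov [17].

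Our second reduction uses the familiar fact that slowly rotating projections turn a vector almost without shrinking it; see [18] for its use in regression. The base predictor combines the jump signatures of Willsky and Jones [19] with parameter-free betting [20], using one bettor per feature as in [21]. Its treatment of clipping follows [22].

## VI. Regret Bounds

We first bound the regret under partial drift. We then prove that the bound for $P<1$ is out of reach of efficient algorithms, and finally turn to reset schedules.

### A. Upper bounds for partial drift

**Theorem 2.** For $P\ge1$, an efficient algorithm has regret $O\big(d\Lambda+T(\Lambda\nu^{1/P})^{2/3}\big)$ against $\mathcal U(P,V,B)$. For $0\le P<1$, an exponential-time algorithm has regret

$$O\big(d\Lambda+T(\Lambda\nu)^{2/(2+P)}\big).\tag{5}$$

*Proof.* We first check that $E=2n$ is admissible. Put $h_i=0$ for $i>T$. The vector $h_j-\frac1n\sum_{i=j}^{j+n-1}h_i$ has at most $n$ nonzero entries, each of magnitude at most $1$. These coefficients have penalty at most $n$ in (3). Thus $Q_K(h_j)\le2n$.

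Next we bound $\ln\det(I+K)$, which is subadditive in $K$. The first and last terms of (4) contribute at most $(d+|S|)\ln(1+B^2T)$. Let $H$ have columns $h_j$, and let $U$ be the lower triangular matrix of ones. Since $H^\top H\preceq U^\top U$, the middle term contributes at most $\ln\det(I+n^{-2}UU^\top)$.

The last matrix is the covariance of a random walk observed in unit noise. Its determinant is $\prod_t(1+v_t)$, where

$$v_1=n^{-2},\qquad v_{t+1}=\frac{v_t}{1+v_t}+n^{-2}.$$

By induction $v_t\le2/n$, so the contribution is at most $2T/n$.

Given a comparison sequence, put $\theta_1=0$ and $\theta_j=u_{j,1}-u_{j-1,1}$, so that $|\theta_j|\le2B$. Its vector of predictions is $Xu_1+\sum_j\theta_jh_j$. Apply Lemma 1 with the coefficients $\theta_j$ for $j\notin S$ and zero otherwise. Absorb $u_1$ and the remaining $\theta_j$ using (3), at a penalty of at most $1+4|S|$. The regret of $\mathcal A(n,S)$ is then

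$$O\Big((d+|S|)\Lambda+\frac Tn+\Lambda\sqrt n\sum_{j\notin S}|\theta_j|\Big).\tag{6}$$

By (2), the average over $S$ obeys (6) for all $S$ simultaneously.

For $P<1$ take $S=\{j:\sqrt n|\theta_j|>1\}$. Both $|S|$ and $\sqrt n\sum_{j\notin S}|\theta_j|$ are at most $Vn^{P/2}$. Thus (6) is $O(d\Lambda+T/n+\Lambda Vn^{P/2})$. For $P=1$ the same bound holds with $S=\emptyset$.

If $\Lambda\nu\le1$, choose $n=\min\{T,\lceil(\Lambda\nu)^{-2/(2+P)}\rceil\}$. Otherwise the trivial bound $4T$ suffices. The case $P>1$ reduces to $P=1$, since Hölder's inequality gives $V^{(1)}\le T\nu^{1/P}$. ∎

The drift terms are optimal up to logarithms. Take $d=1$, $x_t=1$ and independent uniform signs as labels, so every learner has expected loss at least $T$. Divide time into pairs of blocks of length $n$, setting $x_t=0$ in leftover rounds. On the first block of each pair, use the weight $\mathrm{sign}(\sum y_t)/(2\sqrt n)$. On the second, interpolate linearly if $P\ge1$ and use $0$ if $P<1$.

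The drift is at most $Tn^{-3P/2}$ or $Tn^{-1-P/2}$, respectively. By Khintchine's inequality, each pair gains at least $1/\sqrt2-1/2$ in expectation over predicting zero. Taking the least $n$ that meets the drift budget gives the claim.

### B. Hardness for every exponent below one

**Theorem 3.** Let $0\le P<1$ and $0<\epsilon<1$. Under Assumption 2, for every efficient algorithm there are infinitely many $T$, each with a dimension $d\le T^\epsilon$ and a data sequence, on which the regret against

$$\mathcal U\big(P,\;T\exp(-\ln^{1-\epsilon}T),\;T^4\big)$$

exceeds $T/5$.

For these parameters (5) is $o(T)$. The proof has three parts. Lemma 4 gives operations on random polynomials, Theorem 5 uses them to approximate parity, and a reduction turns the approximation error into drift.

Let $\bar P=\max\{P,1/2\}$. Define $\phi(0)=0$ and $\phi(a)=\max\{1,|a|^{\bar P}\}$ for $a\ne0$. This function is nondecreasing in $|a|$, dominates both $|a|^P$ and $|a|^{1/2}$, and satisfies

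$$\phi(a+b)\le\phi(a)+\phi(b),\qquad\phi(ab)\le\phi(a)\phi(b).\tag{7}$$

An *$(n,D,\eta)$-approximator* is a random multilinear polynomial $p$ of degree at most $D$ such that

$$\mathbb E\,\phi\big(p(z)-z_1\cdots z_n\big)\le\eta\qquad\text{for every }z\in\{\pm1\}^n.$$

We make polynomials multilinear using $z_i^2=1$. Fixing variables to $1$ gives approximators on fewer variables.

**Lemma 4.** Given an $(n,D,\eta)$-approximator with $\eta\le1$, one can construct approximators with the following parameters.

1. *Truncation.* For integers $0\le j<r$,
$$\Big(rn,\;jn+rD,\;\sum_{i>j}\binom ri\eta^i(1+\eta)^{r-i}\Big).$$
2. *Majority.* $(n,\;3D,\;4\eta^2)$.
3. *Composition.* Given also an outer $(N,D',\eta')$-approximator with $N\eta\le1/4$,
$$(Nn,\;D'D,\;2\eta'+2N\eta).$$

The proof is in Appendix B.

**Theorem 5.** For every $0\le P<1$ and $0<\epsilon<1$ there is $\delta>0$ such that, for all large $m$, an $\big(m,\,m^{1-\delta},\,\exp(-m^{1-\epsilon})\big)$-approximator exists. It can be sampled and evaluated exactly in time polynomial in $m$.

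Nothing similar holds at $P=1$. A polynomial $p$ of degree less than $m$ is orthogonal to the parity $\chi$, so $\mathbb E_z|p-\chi|\ge\mathbb E_z(\chi-p)\chi=1$ for uniform $z$.

*Proof.* **Step 1: a small saving in degree.** A uniform random sign is a $(1,0,\rho)$-approximator with $\rho=2^{\bar P-1}<1$. This is the only place where we need $P$ strictly below $1$.

Truncate with $j=\lfloor(1-\beta)r\rfloor$, where $0<\beta<1/2$. The error is at most $(e^{H(\beta)}\rho^{1-\beta}2^\beta)^r$, with $H$ the binary entropy in nats. The base tends to $\rho$ as $\beta\to0$. We can therefore fix $\beta>0$ such that an $(r,(1-\beta)r,e^{-\beta r})$-approximator exists for every $r$.

**Step 2: a large saving at constant size.** Put $r=h^2$ and stack $h$ levels of this approximator, adding each level on the outside. Provided $(4r)^he^{-\beta r}\le1$, induction shows that every composition is allowed and that the error after $i$ levels is at most $(4r)^ie^{-\beta r}$.

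The result has $N=h^{2h}$ variables, degree at most $(1-\beta)^hN$, and error at most $(4h^2)^he^{-\beta h^2}$. Fix $h$ so large that this is an $(N,N/6,N^{-3})$-approximator with $N\ge64$.

**Step 3: a polynomial saving.** We claim that an $(N^i,(N/2)^i,N^{-3})$-approximator exists for every $i$. For $i=0$ take $p(z)=z$. For the inductive step, compose with the outer approximator of Step 2, which raises the error to at most $4N^{-2}$. One majority lowers it to $64N^{-4}\le N^{-3}$. Together these operations multiply the degree by at most $N/2$.

Now apply $\lceil\log_2(i+1)\rceil$ further majorities. Each squares $4\eta$, so the error falls to at most $2^{-i}/8$. The degree grows by a factor of at most $3(i+1)^2$.

Let $c=\frac12\log_N2$. Given $n$, choose $i$ with $N^{i-1}<n\le N^i$, so that $2^{-i}\le n^{-2c}$. For all large $n$ we obtain an $(n,\alpha n,\alpha/8)$-approximator with $\alpha=n^{-c}$.

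**Step 4: exponentially small error.** Take $n=\lceil m^{\epsilon/2}\rceil$ and $r=\lceil m/n\rceil$, and truncate at $j=\lfloor\alpha r\rfloor$. The degree is at most $2\alpha rn\le4m^{1-c\epsilon/2}$. With $\eta=\alpha/8$, the error is at most

$$e^{-\alpha r}\sum_i\binom ri(e\eta)^i(1+\eta)^{r-i}=e^{-\alpha r}\big(1+(1+e)\eta\big)^r\le e^{-\alpha r/2}.$$

For large $m$ we have $\alpha r/2\ge m/(2n^{1+c})\ge m^{1-\epsilon}$. Thus $\delta=c\epsilon/4$ works.

Step 3 builds a tree of depth $O(\log m)$ whose nodes are rational polynomials from a fixed finite list. Its size and the bit lengths of its values are therefore polynomial in $m$. The final truncation is evaluated as in Appendix B. ∎

*Proof of Theorem 3.* Take $\delta$ from Theorem 5, and put

$$D=m^{1-\delta},\qquad\eta=\exp(-m^{1-\epsilon}),\qquad T=2^{\lceil m^{1-\delta/2}\rceil}.$$

For $\sigma\in\{0,1\}^m$, let $M(\sigma)$ be the vector of all multilinear monomials of degree at most $D$. Call its length $d-1$. Then $d$ and $2^D$ are both $T^{o(1)}$. The drift rate $\nu=\exp(-\ln^{1-\epsilon}T)$ satisfies $\eta=o(\nu)$.

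For each sample $(a_t,y_t)$, draw an independent approximator $p_t$ and define $c_t$ by

$$p_t\big(1-2a_{t,1}\sigma_1,\dots,1-2a_{t,m}\sigma_m\big)=\langle c_t,M(\sigma)\rangle.$$

By Möbius inversion, each entry of $c_t$ is a signed sum of at most $2^D$ values of $p_t$ on $\{\pm1\}^m$. Hence $c_t$ is computable in time $T^{o(1)}$, and (7) gives $\mathbb E\|c_t\|_1^{1/2}\le2^{D+1}d$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $\|c_t\|_1\le T^3$ for all $t$. Replace any exceptional $c_t$ by zero, and give the learner

$$x_t=\Big(\frac12,\;\frac{c_t}{2T^3}\Big)\quad\text{with label }y_t.$$

For null samples, each label is independent of all inputs and earlier labels. The expected loss is at least $T$.

For LPN samples, put $\chi_t=(-1)^{a_t\cdot s}$ and define

$$\xi_t=\chi_t-p_t\big((-1)^{a_{t,1}s_1},\dots,(-1)^{a_{t,m}s_m}\big),\qquad u_t=\big(\xi_t,\;T^3M(s)\big).$$

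Only the first coordinate changes. If no replacement occurred, then $\langle u_t,x_t\rangle=\chi_t/2$ and $\|u_t\|\le1+T^3+T^3\sqrt d\le T^4$. Moreover $V^{(P)}\le2\sum_t\phi(\xi_t)$, whose expectation is at most $2\eta T=o(\nu T)$. So $\{u_t\}$ belongs to the class with probability $1-o(1)$.

We have $\mathbb E(y_t-\chi_t/2)^2=3/4$. A learner whose regret is always at most $T/5$ thus has expected loss at most $0.95T+o(T)$. If it had this guarantee for all large $T$, we would distinguish the two cases with constant advantage in time $\mathrm{poly}(T)\le2^{m^{1-\delta/4}}$. This contradicts Assumption 2. ∎

A gap remains when inputs, labels and weights are all bounded by one.

**Corollary 6.** Let $0\le P<1$ and $0<\epsilon<1$. Under Assumption 2, no efficient algorithm guarantees, for $B=1$ and all $T,d,V$, a regret within a factor $\exp(\ln^{1-\epsilon}T)$ of (5).

The proof is in Appendix C.

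For $0<P<1$ the separation also appears when all coordinates may drift, as in [1], provided the inputs are ill-conditioned. Let $q=1+\lceil1/P\rceil$, and consider inputs whose last $d-1$ coordinates have norm at most $T^{-q}$. Rescaling the construction proves Theorem 3 for such inputs with $B=T^{4+q}$.

For the upper bound, a sequence with $V^{(P)}\le T$ travels a distance of at most $T^{1/P}$. Freezing its last $d-1$ coordinates changes each prediction by at most $1/T$ and leaves the norms at most $2B$. Only sequences with loss at most $4T$ matter, and their loss grows by at most $5$. Hence (5) still holds.

### C. Analysis of reset schedules

**Theorem 7.** Consider regret against the best schedule of at most $k$ resets.

1. With unlimited time, the regret is at most $8k\ln(T+1)$.
2. An efficient algorithm has regret $O(\min\{kd\ln T,\,T\})$.
3. Fix rationals $\kappa,\lambda\in(0,1]$ and $\epsilon>0$, and let $k=\lfloor T^\kappa\rfloor$ and $d=\lfloor T^\lambda\rfloor$. Under Assumption 1, every efficient algorithm has worst-case regret at least $T^{-\epsilon}\min\{kd,T\}$ for infinitely many $T$.

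*Proof of parts 1 and 2.* There are at most $(T+1)^k$ schedules, so part 1 follows from (2).

By (1), the weights of $\mathrm{CR}(S)$ always have norm at most $T$. Lemma 1 and (3) show that on a segment between resets, $\mathcal B_r$ loses at most $1+4d\ln(1+T^3)$ more than $\mathrm{CR}(S)$. Summing over at most $k+1$ segments and applying (2) gives regret $O(kd\ln T)$. Predicting zero has regret at most $T$. ∎

For part 3 we make the filter compute many parities of one secret, which is encoded in the reset times. We first describe a single segment.

**Lemma 8.** Run RLS from $(w,I)$ on examples with labels $y_t=\langle o,x_t\rangle$, and let $A=\sum_tx_tx_t^\top$. The final weights satisfy $w'-o=(I+A)^{-1}(w-o)$, and the loss is at most $2(\|w-o\|^2-\|w'-o\|^2)$.

*Proof.* Put $v=w-o$. By (1), $w_t-o=\Sigma_tv$. The Sherman–Morrison formula gives

$$v^\top(\Sigma_{t-1}-\Sigma_t)v=\frac{(\hat y_t-y_t)^2}{1+x_t^\top\Sigma_{t-1}x_t}\ge\frac{(\hat y_t-y_t)^2}{2}.$$

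Sum over $t$ and use $v^\top\Sigma v\ge\|\Sigma v\|^2$ for $0\preceq\Sigma\preceq I$. ∎

*Proof of part 3.* Put $\gamma=1/22$, $h=m^2$, $\tau=m^{-4}$ and $n=\tau^{-3}$.

We use $J$ disjoint *cells* of three coordinates, each with basis $f_1,f_2,f_3$. Every input lies in one cell, so the cells evolve separately and share only the reset times. Examples come in *runs*. A run is presented to all cells in turn, and our schedule resets only between runs.

**A gate controlled by one reset.** Let $g_0,g_1$ be unit vectors in the plane of $f_1,f_2$. Present three runs with zero labels, consisting of $n$ copies of

$$\tfrac12(f_3+\tau g_0),\qquad\tfrac12f_3,\qquad\tfrac12(f_3+\tau g_1),$$

respectively. Always reset after the third run. To select $b=0$, reset also after the second. To select $b=1$, reset instead after the first.

One resulting segment is a single outer run. By Lemma 8, its map on the weights is within $O(\tau)$, in operator norm, of the projection onto $f_3^\perp$.

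The other segment contains $\frac12f_3$ and $\frac12(f_3+\tau g_b)$. Its matrix $A$ has range $\mathrm{span}(f_3,g_b)$. On this range its trace is at most $n$ and its determinant is $n^2\tau^2/16$. Both nonzero eigenvalues are therefore at least $1/(16\tau)$.

It follows that the gate is within $O(\tau)$ of the projection onto the line $\{f_3,g_b\}^\perp$. This remains true if $g_0,g_1$ are replaced by rational unit vectors within distance $\tau$.

The data consist of epochs. In each epoch every cell uses a fresh sample $(a,y)$ and passes through three phases.

**Loading.** The cell starts within distance $2\gamma$ of a known point $o_0\in\{0,\pm f_1/2\}$. For $l=1,\dots,h$, let $o_l=o_0+(l/h)(\gamma f_1-o_0)$. Present $n$ copies of each basis vector, labelled by $o_l$, and then reset.

Each run divides the distance to $o_l$ by $n+1$. That distance is at most $2\gamma+1/h$ before the first run and at most $2/h$ before each later one. By Lemma 8 the total loss is at most $8\gamma^2+o(1)$, and the weights end at $\gamma f_1+o(1)$.

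**Computing.** For each $i=1,\dots,m$ apply $h$ gates. In gate $l$, take $g_0=f_2$ and let $g_1$ be $f_2$ rotated by the angle $a_i\pi l/h$. The schedule selects $b=s_i$ in all of these gates. The data are built without knowing $s$.

If $a_is_i=0$, the exact projections fix $f_1$. If $a_is_i=1$, they map $f_1$ to $-\cos^h(\pi/h)f_1$. All the maps are contractions, so the errors of the $m^3$ gates add up to $O(m^3\tau)=o(1)$. Also $\cos^{hm}(\pi/h)=1-o(1)$. The weights therefore end at

$$\gamma(-1)^{a\cdot s}f_1+o(1).$$

The bounds of Lemma 8 telescope, so this phase has loss at most $2\gamma^2+o(1)$.

**Testing.** Present $(f_1,y)$ and reset. For an LPN sample, the expected loss is $1-\gamma+\gamma^2+o(1)$. By (1), the new weights are within $2\gamma$ of $yf_1/2$, as the next epoch requires.

**Counting.** For LPN samples, the schedule has expected loss at most

$$1-\gamma+11\gamma^2+o(1)=1-\tfrac1{44}+o(1)$$

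per cell and epoch. For null samples, every learner has expected loss at least $1$ on each test.

For large $m$, an epoch uses at most $m^4$ resets and at most $m^{16}$ rounds per cell. Let $T=m^C$, where the integer $C$ exceeds $21/\min\{\kappa,\lambda,\epsilon\}$. Use $J=\lfloor d/m^{16}\rfloor$ cells and $\lfloor\min\{k/m^4,T/d\}\rfloor$ epochs, and fill the remaining rounds with zero examples. This respects the limits $d$, $k$ and $T$. The number of tests is

$$N\ge\frac{\min\{kd,T\}}{4m^{20}}.$$

A regret below $T^{-\epsilon}\min\{kd,T\}$ is $o(N)$. If a learner guaranteed it for all large $T$, its expected losses in the two cases would differ by at least $N/44-o(N)$. This breaks LPN at polynomial cost. ∎

## VII. Summary and Conclusions

We studied whether an online learner can keep what it knows across a change. Under LPN assumptions, partial drift can be tracked efficiently at the statistical rate exactly when $P\ge1$. Matching the best covariance resets costs an efficient learner essentially $d$ per reset, against $O(\log T)$ with unlimited time.

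Three questions remain open. The drift rate in Theorem 3 is almost polynomially small, and we do not know whether it can be made $d^{-c}$ for a fixed $c>0$. We also do not know whether a version of Theorem 3 follows from Assumption 1 alone. Finally, our changes are correlated with the inputs, and the problem may be easier when they occur at independent random times.

## Appendix

### A. Proof of Lemma 1

Put $p_t=\mu_t+\sum_jb_{j,t}z_{j,t}$ and $p_t^*=\mu_t+\sum_j\theta_jz_{j,t}$. By the factorization,

$$\sum_t\frac{(y_t-p_t^*)^2}{\omega_t}=Q_K\Big(y-o-\sum_j\theta_jh_j\Big).$$

Clipping gives $(\hat y_t-y_t)(\hat y_t-p_t)\le0$. Together with convexity, this yields

$$(\hat y_t-y_t)^2-(p_t^*-y_t)^2\le2(\hat y_t-y_t)(p_t-p_t^*).$$

Also $(\hat y_t-y_t)^2(1-1/\omega_t)\le4\ln\omega_t$, and $\prod_t\omega_t=\det(I+K)$. The loss is therefore at most the first two terms of the lemma plus

$$4\sqrt E\sum_j\sum_t(\theta_j-b_{j,t})(R_{j,t}-R_{j,t-1}).$$

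Fix $j$ and drop it from the notation. Let $\Delta_t=R_t-R_{t-1}$ and $\alpha_t=z_t^2/(E\omega_t)$. Then $\Delta_t^2\le\alpha_t$ and $\sum_t\alpha_t\le1$, so $\pi_T\ge1/e$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$\cosh R_t\le(1+\alpha_t)\cosh R_{t-1}+\Delta_t\sinh R_{t-1}.$$

Multiplying by $T^{-2}\pi_t$ and summing gives $\sum_tb_t\Delta_t\ge T^{-2}(\pi_T\cosh R_T-1)$. Hence

$$\sum_t(\theta-b_t)\Delta_t\le T^{-2}+|\theta||R_T|-\frac{e^{|R_T|}}{2eT^2}\le T^{-2}+|\theta|\ln(1+2T^2|\theta|),$$

where the last step maximizes over $|R_T|$. ∎

The betting argument holds for whichever values $\hat y_t\in[-1,1]$ are actually output, so rounding errors do not compound. The factorization is rational and $|R_{j,t}|\le\sqrt T$. Polynomially many bits of precision therefore suffice.

### B. Proof of Lemma 4

Fix the input $z$. All copies of approximators below are independent, and we use (7) throughout.

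*Truncation.* Split $z$ into $r$ blocks with parities $\chi_i$ and approximators $p_i$, and put $e_i=\chi_i-p_i$. Then

$$\prod_i\chi_i=\sum_{I\subseteq\{1,\dots,r\}}\prod_{i\in I}e_i\prod_{i\notin I}p_i.$$

Keep the terms with $|I|\le j$. Each has degree at most $jn+rD$. Since $\mathbb E\phi(e_i)\le\eta$ and $\mathbb E\phi(p_i)\le1+\eta$, the discarded terms give the stated error. The retained sum equals the sum of the coefficients of $\zeta^0,\dots,\zeta^j$ in $\prod_i(p_i+\zeta e_i)$, so it can be evaluated in polynomial time.

*Majority.* Write three copies as $p_i=\chi(1+e_i)$, where $\chi$ is the parity. Then

$$\frac{p_1+p_2+p_3-p_1p_2p_3}{2}-\chi=-\frac\chi2\big(e_1e_2+e_1e_3+e_2e_3+e_1e_2e_3\big).$$

The error is at most $3\eta^2+\eta^3\le4\eta^2$.

*Composition.* Let $q_i=\chi_i(1+e_i)$ approximate the $N$ block parities. Let $p$ be the outer approximator, and put $g(v)=p(v)-v_1\cdots v_N$. The polynomial $p(q)$ has degree at most $D'D$, and

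$$p(q)-\prod_i\chi_i=\Big(\prod_iq_i-\prod_i\chi_i\Big)+g(q).$$

The first term contributes at most $(1+\eta)^N-1\le2N\eta$ to the error. Because $g$ is multilinear,

$$g(q)=\sum_{v\in\{\pm1\}^N}g(v)\prod_i\frac{1+v_iq_i}{2}.$$

The $i$th factor is $1+e_i/2$ if $v_i=\chi_i$, and $-e_i/2$ otherwise. Therefore $\mathbb E\phi(g(q))\le\eta'(1+2\eta)^N\le2\eta'$. ∎

### C. Proof of Corollary 6

Use the construction of Theorem 3 with $\epsilon/2$. Call its horizon $N$ and its drift rate $\nu_0=\exp(-\ln^{1-\epsilon/2}N)$. Put $\mu=N^{-4}$, $n=1/(8\mu^2)$ and $T=nN$. Replace each example $(x_i,y_i)$ by $n$ copies of $x_i$, with independent $\pm1$ labels of mean $\mu y_i$.

For LPN samples, consider the sequence equal to $\mu u_i$ on block $i$. With probability $1-o(1)$ it predicts $\mu\chi_i/2$ and belongs to $\mathcal U(P,\nu_0N\mu^P,1)$. The drift rate of this class is at most $\nu_0n^{-1-P/2}$, so (5) is $O(d\Lambda+N(\Lambda\nu_0)^{2/3})$. This remains $o(N)$ after multiplication by $\exp(\ln^{1-\epsilon}T)$.

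Suppose an efficient learner has regret $o(N)$. By averaging it with the zero predictor, we may assume that its loss never exceeds $T+8\ln2$.

Given the original examples, the expected loss of the predictions $\mu\chi_i/2$ on block $i$ is $n-(y_i\chi_i-\frac14)/8$. The subtracted quantity is bounded and has mean $1/32$. For LPN samples, the learner's expected loss is therefore at most $T-N/32+o(N)$.

For null samples, only the labels of block $i$ carry information about $y_i$. Let $q_\pm$ be the laws of its first $j$ labels given $y_i=\pm1$. The posterior mean of $y_i$ has second moment

$$\sum\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\sum\big(\sqrt{q_+}-\sqrt{q_-}\big)^2=2-2(1-\mu^2)^{j/2}\le2j\mu^2.$$

The expected gain over predicting zero in the next round is at most $\mu^2$ times this quantity. Each block thus yields at most $n^2\mu^4=1/64$, and the expected loss is at least $T-N/64$.

The two cases are distinguished with advantage $\Omega(N^{-8})$ in time $\mathrm{poly}(N)$, which contradicts Assumption 2. ∎
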